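# Online Matching with Stochastic Rewards: Provable Optimal Bound for Arbitrary Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online problem is closed when an algorithm and a family of hard instances meet at the same competitive ratio. For online matching with stochastic rewards (OMSR, FOCS 2012), Zhang et al. (ICML 2024) used reinforcement learning to find hard instances with equal success probabilities and nested neighborhoods. It remained open whether general instances are harder. We prove that they are not. Against the standard LP benchmark, the optimal competitive ratio of OMSR with arbitrary success probabilities and arbitrary vertex weights is exactly
$$\Gamma=1-(1-1/e)\,e^{-(e-2)/(e-1)}\approx0.5838 .$$
The best published bounds in this generality were $0.5$ and $0.594$. Against any distribution of instances, a simple sampling rule attains $\Gamma$, and the minimax theorem removes the dependence on the distribution. The analysis isolates one offline vertex by a change of measure and controls all its correlations with the others through a single potential function.

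## 1. Introduction

In online advertising, a platform assigns each search request to an advertiser and is paid only if the user clicks. Mehta & Panigrahi (2012) model this as *online matching with stochastic rewards* (OMSR), which adds a success probability to every edge of the problem of Karp et al. (1990). The optimal competitive ratio of OMSR has been open since then.

Zhang et al. (2024) treat OMSR as a game between an adversary agent and an algorithm agent. The hard instances their adversary learns have two properties. Requests come in identical groups (*consistency*), and neighborhoods are nested or disjoint (*exclusivity*). Their algorithm agent beats Balance in experiments, but its behavior could not be turned into a theorem. This leaves two questions.

**Our Research Questions**

- Are consistent and exclusive instances with equal probabilities the worst among *all* instances?
- How should the algorithm agent respond to a given adversary?

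We answer both.

**Theorem 1.1.** *The optimal competitive ratio of vertex-weighted OMSR with arbitrary success probabilities is $\Gamma\approx0.5838$. More precisely:*

- *No algorithm beats $\Gamma$, even on unweighted, consistent and exclusive instances with equal probabilities.*
- *There is a randomized online algorithm that is $\Gamma$-competitive on all instances.*

The second part is the main contribution. It needs no assumption that probabilities are small, equal or decomposable.

### 1.1. Related Works

**Theoretical results for OMSR.** For vanishing probabilities, Huang & Zhang (2020) obtain $0.576$ in the equal case and $0.572$ in the unequal case, improving on Mehta & Panigrahi (2012) and Mehta et al. (2015). Huang et al. (2023) obtain $0.572$ for equal probabilities of any size. For arbitrary probabilities, we know of no published ratio above $1/2$ against the LP. The hardness bound went from $0.621$ (Mehta & Panigrahi, 2012) to $0.597$ (Zhang et al., 2024) and then $0.594$ (Zhang et al., 2025).

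**Weaker benchmarks.** Against the best adaptive offline policy, Goyal & Udwani (2023) obtain $1-1/e$ for decomposable probabilities. For arbitrary probabilities, Udwani (2026) obtains $0.591$ without weights and $0.531$ with weights. The LP dominates this benchmark, so Theorem 1.1 also improves the weighted bound.

**Other related work.** Our hard instance is the large-size version of the graphs found by Zhang et al. (2024). Allocation by posterior means of an offline solution appears in recent work on online stochastic matching (arXiv:2612.22276; see also Duetting et al., 2026). Weighting by inverse survival probabilities resembles multiway online correlated selection (Gao et al., 2021). Splitting a vertex into priced slots follows the analysis of free disposal by Feldman et al. (2009).

### 1.2. Roadmap

Section 2 defines the problem. Section 3 proves the upper bound, and Section 4 proves the lower bound from two lemmas established in Appendix A. The second lemma is reduced there to explicit inequalities in one real variable, which are checked numerically and collected in Table 3.

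## 2. Preliminaries

**Formal definition of OMSR.** Offline vertices $u$ with weights $w_u\ge0$ are known in advance. Online vertices $v$ arrive one at a time and reveal probabilities $p_{uv}\in[0,1]$. The algorithm may assign $v$ to one available $u$. The assignment succeeds independently with probability $p_{uv}$, in which case the algorithm earns $w_u$ and $u$ becomes unavailable. Outcomes are observed immediately. The instance is fixed in advance.

**Benchmark and evaluation.** The benchmark is the budgeted allocation LP
$$\mathtt{OPT}=\max\Big\{\sum_{u,v}w_up_{uv}y_{uv}:\ \sum_vp_{uv}y_{uv}\le1,\ \sum_uy_{uv}\le1,\ y\ge0\Big\}.$$
An algorithm is $\Gamma$-competitive if its expected reward $\mathtt{ALG}$ is at least $\Gamma\cdot\mathtt{OPT}$ on every instance. Throughout,
$$c=1-1/e,\qquad K=e-1,\qquad a^*=1/K,\qquad \Gamma=1-ce^{a^*-1}.$$

*Table 1. Bounds for OMSR against the LP.*

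| | Lower Bound (Algorithms) | Upper Bound (Hardness) |
|---|---|---|
| Equal, vanishing | $0.576\to\Gamma$ | $0.594\to\Gamma$ |
| Unequal, vanishing | $0.572\to\Gamma$ | $0.594\to\Gamma$ |
| Arbitrary | $0.5\to\Gamma$ | $0.594\to\Gamma$ |

## 3. Worst Cases: the Upper Bound

**Theorem 3.1.** *No algorithm for OMSR has a competitive ratio above $\Gamma$.*

*Proof.* Order $n$ unit-weight offline vertices uniformly at random as $u_1,\dots,u_n$. There are $n$ groups of $1/p$ identical requests, and all edges have probability $p$. Group $i$ is adjacent to $u_i,\dots,u_n$ if $i\le n-k$, and only to $u_i$ otherwise. The instance is consistent and exclusive, and $\mathtt{OPT}=n$.

Let $s_i\le1$ be the expected number of successes in group $i$. Let $f_i$ be the expected fraction of $u_i,\dots,u_n$ available before group $i$. For $i\le n-k$, the vertex $u_i$ is uniform in this set given everything seen through group $i$. Hence $f_{i+1}=f_i-s_i/(n-i+1)$. With $c_p=1-(1-p)^{1/p}$,
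$$\mathtt{ALG}\le\sum_{i\le n-k}s_i+c_pk\Big(1-\sum_{i\le n-k}\frac{s_i}{n-i+1}\Big).$$
The right side increases in each $s_i$, so we may set $s_i=1$. Let $p\to0$, $n\to\infty$ and $k/n\to y=e^{a^*-1}$. The bound on $\mathtt{ALG}/n$ tends to $1-y+cy(1+\ln y)=1-cy=\Gamma$. $\square$

## 4. Robust Algorithms: a Matching Lower Bound

**Theorem 4.1.** *There is a $\Gamma$-competitive randomized algorithm for vertex-weighted OMSR.*

### 4.1. Responding to an Adversary

Fix a finitely supported distribution over instances, and a feasible LP solution $y$ for each instance. Assume for now that all $p_{uv}<1$. Let $m_{uv}$ be the conditional expectation of $y_{uv}$ given the part of the instance revealed up to and including $v$. Then $\sum_um_{uv}\le1$.

**Posterior Sampling Algorithm:**

> Keep a number $a_u$ for each offline vertex, initially $1$. Let $M_u=1/a_u$ if $u$ is available and $M_u=0$ otherwise. Assign $v$ to $u$ with probability
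> $$x_u=\frac{m_{uv}M_u}{\sum_{u'}m_{u'v}M_{u'}},$$
> where $0/0=0$. Then replace every $a_u$ by $a_u(1-p_{uv}x_u)$, whichever vertex was chosen.

### 4.2. Isolating One Offline Vertex

Fix an instance, so that all $m_{uv}$ are constants. At arrival $v$, vertex $u$ succeeds with probability $p_{uv}x_u$, so $M_u$ is a martingale. At most one vertex succeeds, so $M_uM_{u'}$ is a supermartingale for $u\ne u'$.

Fix $u$. Let $\mathbb E_u$ denote expectation under the measure whose density is the final value of $M_u$. Under this measure $u$ never succeeds, and
$$\Pr[u\text{ succeeds}]=1-\mathbb E_u[a_u^{\rm final}].\tag{1}$$
If $m_{uv}>0$, then under this measure $x_u=1/(1+a_u\eta_v)$, where $\eta_v=\sum_{u'\ne u}m_{u'v}M_{u'}/m_{uv}$. Since $\mathbb E_u[M_{u'}]=\mathbb E[M_uM_{u'}]\le1$,
$$\mathbb E_u[\eta_v]\le(1-m_{uv})/m_{uv}.\tag{2}$$
We use nothing else about the other vertices. In particular, $\eta_v$ may be arbitrarily correlated with $a_u$.

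### 4.3. Slots

The LP may spread the budget of $u$ over many different arrivals. We split $u$ into slots so that each slot sees whole groups of requests, as in a consistent instance.

Let $\omega(\xi)=\xi(1-\xi)$ and $\chi(\xi)=\xi-0.47\,\omega(\xi)^2$. The function $\chi$ is an increasing bijection of $[0,1]$. Define
$$T_\eta(\alpha)=\alpha e^{-\xi},\qquad\text{where }\chi(\xi)=\frac1{1+\alpha\eta}.$$

For the analysis only, fix $n\ge95$ and keep random values $\alpha_1\ge\dots\ge\alpha_n$, initially all $1$. An arrival $v$ with $m_{uv}>0$ causes $\lfloor np_{uv}\rfloor$ *steps*. Each step replaces $\alpha_1$ by $T_{\eta_v}(\alpha_1)$ and sorts the values again.

**Lemma 4.2.** *In every outcome, $a_u^{\rm final}\le\frac1n\sum_j\alpha_j^{\rm final}$.*

The proof is in Appendix A.1.

### 4.4. The Potential

Let
$$V(N)=\begin{cases}cN,&N\le a^*,\\ 1-ce^{a^*-N},&N\ge a^*,\end{cases}\qquad U(N)=N-V(N),\qquad\psi(a)=\frac{a^2}{1-a}.$$
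The function $U$ is increasing, convex and continuously differentiable, and $V(1)=\Gamma$. For a random variable $\tilde\alpha\in[0,1)$ on a finite probability space, put $N(\tilde\alpha)=\psi^{-1}(\mathbb E\psi(\tilde\alpha))$. For a random variable $\alpha\in[0,1]$, define
$$\Phi(\alpha)=\sup_{0\le\tilde\alpha\le\alpha,\ \tilde\alpha<1}\big\{\mathbb E\tilde\alpha-U(N(\tilde\alpha))\big\}.$$
Informally, $\Phi$ is the reward that a slot can still guarantee, and $\psi$ charges for the spread of $\alpha$.

**Lemma 4.3.** *$\Phi$ is nonnegative and monotone, $\Phi(1)\ge\Gamma$, and*
$$\Phi(\alpha\vee\alpha')+\Phi(\alpha\wedge\alpha')\ge\Phi(\alpha)+\Phi(\alpha').$$

*Proof.* Only the last claim needs an argument. The ratio $U'/\psi'$ is decreasing, because $U''/U'\le K$ and $\psi''/\psi'>5$. So $U\circ\psi^{-1}$ is concave and equals the infimum of its tangents. Hence $\Phi(\alpha)=\sup_{0<N<1}\mathbb E\,v_N(\alpha)$, where
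$$v_N(a)=\max_{\tilde a\le a}\Big\{\tilde a-U(N)-\frac{U'(N)}{\psi'(N)}\big(\psi(\tilde a)-\psi(N)\big)\Big\}.$$
The derivative $v_N'(a)=(1-\psi'(a)U'(N)/\psi'(N))_+$ increases with $N$. For $N\ge N'$ this gives $v_N(a)+v_{N'}(a')\le v_N(a\vee a')+v_{N'}(a\wedge a')$. Take expectations and suprema. $\square$

**Lemma 4.4 (One-step inequality).** *Let $m\in(0,1]$. Let $\alpha\in[0,1]$ and $\eta\ge0$ be arbitrarily dependent, with $\mathbb E\eta\le(1-m)/m$. Then $\alpha'=T_\eta(\alpha)$ satisfies*
$$\mathbb E[\alpha-\alpha']+(1-m)\Phi(\alpha')\ge\Phi(\alpha).$$

The proof is in Appendix A.2.

### 4.5. Proof of Theorem 4.1

Fix an instance and a vertex $u$, and evaluate $\Phi$ under $\mathbb E_u$. Consider step $i$, caused by arrival $v$. Write $m_i=m_{uv}$ and $y_i=y_{uv}$. With $\alpha_1$ taken just before the step, let $z_i=\Phi(\alpha_1)$ and $\pi_i=\Phi(T_{\eta_v}(\alpha_1))\le z_i$. By (1), (2) and Lemmas 4.2 and 4.4,
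$$n\Pr[u\text{ succeeds}]\ge\sum_i(z_i-\pi_i)+\sum_im_i\pi_i.\tag{3}$$

For $R\in[0,n]$, let $S_R$ be the maximum of $\sum_j\vartheta_j\Phi(\alpha_j)$ over $\vartheta\in[0,1]^n$ with $\sum_j\vartheta_j=R$. Start with $R=\sum_iy_i\le n$, so that $S_R\ge\Gamma R$. At step $i$, decrease $R$ by $y_i$.

Before the step, an optimal $\vartheta$ has $\vartheta_1=\min(1,R)\ge y_i$. Lowering $\vartheta_1$ by $y_i$ shows that replacing $\alpha_1$ and decreasing $R$ reduce $S_R$ by at most $z_i-\pi_i+y_i\pi_i$. Sorting is a sequence of operations $(\alpha,\alpha')\mapsto(\alpha\vee\alpha',\alpha\wedge\alpha')$, and by Lemma 4.3 none of these decreases $S_R$. At the end $R=0$. Therefore
$$\sum_i(z_i-\pi_i)+\sum_iy_i\pi_i\ge\Gamma\sum_iy_i .$$
Together with (3), this gives
$$n\Pr[u\text{ succeeds}]\ge\Gamma\sum_v\lfloor np_{uv}\rfloor y_{uv}+\sum_i(m_i-y_i)\pi_i .$$
Here we used that $m_{uv}=0$ implies $y_{uv}=0$.

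Now average over the random instance. The number of steps caused by $v$, and their prices $\pi_i$, depend only on the instance up to $v$. The last sum therefore has mean zero, also after multiplication by $w_u$. Summing over $u$ and letting $n\to\infty$, we get
$$\mathbb E[\mathtt{ALG}]\ge\Gamma\,\mathbb E\Big[\sum_{u,v}w_up_{uv}y_{uv}\Big].$$
Take $y$ optimal. To allow $p_{uv}=1$, drop each assignment with probability $\varepsilon$ and run the rule with probabilities $(1-\varepsilon)p_{uv}$. This loses a factor $1-\varepsilon$.

A finite set of instances admits only finitely many deterministic algorithms. So the minimax theorem, with $\varepsilon\to0$, gives one randomized algorithm that is $\Gamma$-competitive on the whole set.

Finally, a randomized algorithm specifies a distribution over finitely many actions for each history, so algorithms form a compact product of simplices. Each instance imposes a closed condition $\mathtt{ALG}\ge\Gamma\cdot\mathtt{OPT}$. Every finite family of these conditions is satisfiable, hence all of them are satisfiable at once. $\square$

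## 5. Conclusions and Limitations

The pattern learned by Zhang et al. (2024), taken to the limit, is a worst case for all of OMSR. Unequal probabilities, large probabilities, vertex weights and non-nested neighborhoods do not lower the ratio.

The response to a given distribution of instances is explicit. The prior-free algorithm comes from minimax and compactness, and we do not claim that it is efficient. Finding a polynomial-time algorithm with ratio $\Gamma$ remains open, as does the optimal ratio against the adaptive offline benchmark.

## A. Omitted Proofs

### A.1. Proof of Lemma 4.2

Let $\sigma_j=-\ln\alpha_j$. A step raises the smallest $\sigma_j$ by at most $1$, so all $\sigma_j$ stay within distance $1$. Write $\operatorname{av}$ for an average over slots or ordered pairs of slots. Put
$$k(d)=0.475\,\omega(|d|)^2,\qquad D=\operatorname{av}\sigma_j-\tfrac12\operatorname{av}k(\sigma_i-\sigma_j).$$
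On $[-1,1]$ we have $\omega(|d|)^2=\frac3{\pi^4}\sum_{l\ge1}(1-\cos2\pi ld)/l^4$. Apply $1-|Z|^2\le2(1-\operatorname{Re}Z)$ to $Z=\operatorname{av}e^{2\pi\mathrm il(\sigma_j-\sigma)}$. For every $\sigma\in[\sigma_1,\sigma_n]$, this gives
$$D\ge\operatorname{av}\big(\sigma_j-k(\sigma_j-\sigma)\big).\tag{4}$$

Choose $\sigma$ with $e^{-\sigma}=\operatorname{av}\alpha_j$. Since $e^{-d}-1+d\ge k(d)$ on $[-1,1]$, inequality (4) gives $D\ge\sigma$. It remains to maintain the invariant $-\ln a_u\ge D$.

An arrival lowers $a_u$ by $p_{uv}/(1/a_u+\eta)$. Charge $1/(n(1/a_u+\eta))$ of this to each of its steps. A step that begins at the intermediate value $a\le a_u$ then raises $-\ln a$ by at least $1/(n(1+a\eta))$.

For this step, let $d_j=\sigma_j-\sigma_1$, $\tau_j=d_j-k(d_j)$ and $x=1/(1+\alpha_1\eta)=\chi(\xi)$. The invariant and (4) give $\alpha_1/a\ge1+\operatorname{av}\tau_j$. By concavity,
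$$\frac1{1+a\eta}\ge x+x(1-x)\operatorname{av}\frac{\tau_j}{1+x\tau_j}.$$
On the other hand, $\omega(|d-\xi|)\ge|\omega(d)-\omega(\xi)|$. So the step raises $nD$ by at most
$$\xi-\tfrac{n-1}nk(\xi)+0.95\,\omega(\xi)\operatorname{av}\omega(d_j)\le x+0.95\,\omega(\xi)\operatorname{av}\omega(d_j).$$

It suffices to show $0.95\,\omega(\xi)F\le x(1-x)$ for all $d\in(0,1]$, where $F=\omega(d)/(d-k(d))+x\omega(d)$. With $\omega=\omega(\xi)$, we have $x(1-x)=\omega\,(1-0.47\omega(1-2\xi)-0.47^2\omega^3)$.

- If $\xi\le1/2$, then $x(1-x)\ge0.951\omega$ and $F\le1-0.525d+d/2\le1$.
- If $\xi\ge1/2$, then $x(1-x)\ge0.996\omega$ and $F\le1-d^2+0.511d(1-d)\le1.044$.

The inequality holds in both cases. $\square$

### A.2. Proof of Lemma 4.4

We reduce the lemma to a pointwise inequality with one multiplier, and choose the multiplier in seven cases. Labels (I1)–(I9) refer to the one-variable inequalities in Table 3.

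Write $T_\eta(\alpha)=\alpha(1-r)$, where $r=1-e^{-\xi}\in(0,c]$. Then $\alpha\eta=\zeta(r):=1/r-\gamma(r)$, with
$$\gamma(r)=1+\Big(\frac1r-\frac1\xi\Big)-\frac{0.47}{(1-\xi)^{-2}-0.47\xi}.$$
The function $\gamma$ increases from $1.03$ to $1/c$. Hence $\zeta\ge\zeta_*:=1/r-1/c$, and both $\zeta$ and $r\zeta$ decrease. It follows that $T_\eta(\alpha)$ and $\alpha-T_\eta(\alpha)$ both increase with $\alpha$.

#### Step 1: A pointwise inequality

By this monotonicity, it suffices to prove
$$m\,\mathbb E\alpha'+(1-m)U(N(\alpha'))\le U(N)\tag{5}$$
when $\alpha<1$ and $N=N(\alpha)\in(0,1)$.

By continuity, there is $\delta\in(0,V(N)/N]$ such that $b=1-\delta$ satisfies $mV(Nb)=U(N)-U(Nb)$. Thus the constant $\alpha'=Nb$ gives equality in (5). Rearranging,
$$\bar\eta:=N\frac{1-m}m=\frac{N(V(N)-N\delta)}{U(N)-U(Nb)}.\tag{6}$$
Put $q=\delta/c\le1$, $t=1-q$ and $\mu=m+(1-m)U'(Nb)$. Convexity of $U$ and (6) give $\mu N\delta\le mV(N)\le mcN$. Hence $1-m/\mu\le t$.

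We use the constants
$$h=1-N,\quad h'=1-Nb,\quad z=h(1+h),\quad z'=h'(1+h'),\quad H=\frac hN,\quad H'=H+\delta,\quad R=\frac{tH'}{bz'},$$
and the rescaled variables
$$a=\alpha/N,\quad\Delta=ar,\quad x=a-1,\quad y=\Delta-\delta,\quad s=H-x,\quad s'=s+\Delta .$$
Then $N\eta=\zeta(r)/a$ has mean at most $\bar\eta$, and
$$\Psi:=\frac{\psi(\alpha)-\psi(N)}{N\psi'(N)}=x+\frac Hz\frac{x^2}s$$
has mean zero.

Bound $U\circ\psi^{-1}$ by its tangent at $\psi(Nb)$. The left side of (5) minus the right side is then at most $\mu N\,\mathbb E[x-y+R(x-y)^2/s']$. So it suffices to find constants $\theta$ and $\Lambda\ge0$ such that, pointwise,
$$E:=\theta\Psi+\Lambda\Big(\frac{\zeta(r)}a-\bar\eta\Big)-(x-y)-R\frac{(x-y)^2}{s'}\ge0.\tag{7}$$
The case $a=0$ follows from the limit $a\to0$ with $r=c$.

#### Step 2: Bounds on $\bar\eta$

Write $\bar\eta=\nu t/\delta$. If $N\le a^*$, then $\nu=KN$. If $Nb\le a^*<N$, then with $\varepsilon=c-V(N)/N$,
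$$\nu=KN\,\frac{1-\varepsilon/(ct)}{1+e\varepsilon/(cq)}\le\frac{KN}{1+11.09\,\varepsilon}.\tag{8}$$
The inequality uses $1/t+e/q\ge(1+\sqrt e)^2$. The condition $Nb\le a^*$ always holds when $t\le1/3$, and on that range $\nu$ increases with $t$.

If $Nb\ge a^*$, then
$$\bar\eta=\frac{1/\delta-N/V}{1-I},\qquad I=\frac{1-V}V\cdot\frac{e^{N\delta}-1-N\delta}{N\delta},\qquad V=V(N).$$
Here $N/V$ increases with $N$, and $\partial_N\ln I\le-1/V+1/N+\delta/2<0$. So for fixed $\delta$, $\bar\eta$ is at most its value at $N=a^*/b$, where (8) applies.

We claim that
$$\bar\eta\le1/\delta-G,\qquad G=1.03+\delta,\qquad\text{if }N\ge a^*\text{ and }q\le2/3.\tag{9}$$
By the previous paragraph, we may assume $d:=N-a^*=\iota N\delta$ with $\iota\in[0,1]$. We need $F=(1/\delta-G)(\delta/e+\varepsilon)-N(ct-\varepsilon)\ge0$. Using $N\varepsilon\ge\frac c2d^2(1-d/3)$ and $N=a^*/(1-\iota\delta)$,
$$\frac{2F}{cN\delta}\ge\frac2c-1-2G+G\delta+(1-G\delta)(1-\iota)^2+\iota^2\delta N(1-\iota/3).$$
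Also $N(1-\iota/3)\ge0.387(1+\delta)$. Minimizing the resulting quadratic in $\iota$ leaves (I2), which proves (9).

#### Step 3: The multipliers

Let $\zeta_0(r)=1/r-\gamma_0-\beta r$, where $(\gamma_0,\beta)=(1/c,0)$ in Cases 1–6 and $(\gamma_0,\beta)=(1.03,1)$ in Case 7. Then $\zeta\ge\zeta_0$, using (I1) in Case 7. Let $c_0\le c$ be the positive root of $\zeta_0$, and set
$$\lambda=\frac{\delta^2}{1+\beta\delta^2},\qquad\theta=1-\lambda(\gamma_0+2\beta\delta),\qquad Q_0=\frac1{0.63K}\approx0.9238 .$$

*Table 2. The multiplier $\Lambda$ and an auxiliary function $L$.*

| Case | Range | $\Lambda/\lambda$ | $L(N)$ |
|---|---|---|---|
| 1 | $q\le\frac23,\ N\le\frac12$ | $\frac{N+1/4}{N(2-N)}$ | $0.43+1.72N$ |
| 2 | $q\ge\frac23,\ N\le\frac12$ | $\frac{L}{KN(2-N)}$ | $0.85+N$ |
| 3 | $q\le\frac23,\ \frac12\le N\le a^*$ | $1-0.18\delta$ | $(1-0.18\delta)(0.43+1.72N)$ |
| 4 | $q\ge\frac23,\ \frac12\le N\le0.63$ | $\frac L{KN(2-N)}$ | linear from $1.35$ to $1.37$ |
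| 5 | $q\ge\frac78,\ N\ge0.63$ | $Q_0$ | $2-N$ |
| 6 | $\frac23\le q\le\frac78,\ N\ge0.63$ | $0.86$ | $2-N$ |
| 7 | $q\le\frac23,\ N\ge a^*$ | $1$ | piecewise linear through $(a^*,1.438)$, $(0.695,1.504)$, $(1,1.1525)$ |

Step 2, (I3) and (I4) give in every case
$$\sigma:=\lambda\zeta_0(\delta)-\Lambda\bar\eta\ge0,\qquad(1+h)\Lambda\bar\eta\le\lambda tL/\delta.\tag{10}$$
In Case 7 with $Nb>a^*$, this uses that $L/(2-N)$ is nondecreasing. In Case 6 we have more: $\sigma\ge\frac\delta8(1-0.86\cdot1.138)>0.0026\delta$.

If $r>c_0$, we may drop the nonnegative term $\Lambda\zeta(r)/a$ and lower $r$ to $c_0$, which only decreases $E$. Accordingly, Case 7 is proved with $\zeta_0$ in place of $\zeta$, and we assume $r\le c_0$.

The choice of $\lambda$ and $\theta$ cancels the linear terms in (7). We obtain $E=E_0+\sigma+W$, where $W=(\Lambda\zeta-\lambda\zeta_0)/a$ and
$$E_0=\frac{\theta H}z\frac{x^2}s+\frac\lambda{\delta^2}\frac{y^2}\Delta-R\frac{(x-y)^2}{s'}-\lambda\Big[\gamma_0\frac{x^2}a+\beta\Big(\frac\Delta{a^2}-\Delta+2\delta x\Big)\Big].$$

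To bound $W$, use (I1): apply $\zeta\ge1/r-1.03-r$ for $r\le0.42$, and its other two bounds for $r\ge0.42$. For $0<j\le0.0763$, this gives
$$(1-j)\zeta\ge\zeta_*-\frac{1.45j}r\Big(1-\frac r{2.76j}\Big)_+^2,\qquad0.86\,\zeta\ge\zeta_*-\frac{0.14}r\Big(1-\frac r{0.42}\Big)_+^2-D_r,$$
where $D_r=\min(0.0037,\,0.07\zeta_*)$. The first inequality follows from AM–GM for $r\le2.76j$ and from convexity on $[2.76j,0.42]$. The second is linear in $r$ on $(0,0.42]$.

Let $k=\Lambda/\lambda-1$ in Cases 1–2, $k=\Lambda/\lambda-Q_0$ in Case 4, and $k=0$ otherwise. Then $k\ge0$ and
$$W\ge\frac{k\delta^2\zeta_*}a-\begin{cases}0&\text{Cases 1, 2, 7},\\ \varphi\,(\delta-2r)_+^2/\Delta&\text{Cases 3, 4, 5},\\ \varphi\,(\delta-r)_+^2/\Delta+\delta^2D_r/a&\text{Case 6}.\end{cases}\tag{11}$$
Here $\varphi=0.261\delta$ in Case 3, $0.111$ in Cases 4–5, $0.14$ in Case 6, and $0$ otherwise.

Finally, $h'\ge\delta$ implies, for $0\le v\le b$,
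$$R\,\frac{\delta+v}{H'+v}\le\frac t{b(1+h')}\le\varrho:=\frac t{1-\delta^2}\le\frac\lambda{\delta^2}-\varphi.\tag{12}$$

#### Step 4: The boundary $r=c_0$, $a\le1$

We show $E_0+\sigma\ge0$ on this boundary. In Case 6 we show $E_0\ge0$, which is the same computation because $L=1+h$.

Put $\rho=1-c_0$, $X=1-a$, $S=1-Na$, $B=\theta-\rho\ge0$ and
$$P_0=\frac1b\Big(\frac qe+t\delta\,\frac{8N-b}{(4-b)^2}\Big).$$
The tangent to $N/(2-Nb)$ at $N=1/2$ shows that $t(1+h)/(b(1+h'))\le1-P_0$. On the boundary, $y-x=\rho X+c_0-\delta$ and $Ns'=\rho S+c_0$. By Cauchy–Schwarz,
$$\frac{(x-y)^2}{Ns'}\le\frac{\rho X^2}S+\frac{(c_0-\delta)^2}{c_0}.$$
Substitute these bounds and (10), and use $X^2-S((1+h)X-h)=h^2a^2$. This gives
$$(1+h)S\,(E_0+\sigma)\ge\rho P_0X^2+Bh^2a^2-YS,$$
where
$$Y=Bh-(1+h)(c_0-\delta)+\lambda tL/\delta+(1-P_0)(c_0-\delta)^2/c_0 .$$
Since $S=(X+ha)(X+a)$, with $Z=ha$ the right side equals
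$$(\rho P_0-Y)X^2-(Y+Y/h)XZ+(B-Y/h)Z^2.\tag{13}$$
This form is nonnegative for all $X,Z\ge0$ if $Y\le0$, or, by its discriminant, if
$$C(N):=\frac{Y_+}{Bh}+\frac{Y_+}{\rho P_0}+\frac{Y_+^2N^2}{4h^2B\rho P_0}\le1.$$

Fix $q$. On each linear piece of $L$, both $Y$ and $P_0$ are affine in $N$, and $P_0$ is positive and nondecreasing. If the affine extension of $Y$ is positive at $N=1$, then $Y/h$ is convex, so (13) is concave in $N$. Otherwise, either $Y\le0$ throughout or (13) is nondecreasing in $N$. So only the endpoints of the pieces need checking, and this is (I5).

#### Step 5: The region $a\le1$

*Suppose $\Delta\ge\delta$.* Then $r\ge\delta$, so the $\varphi$-term in (11) vanishes. If $X=y=0$, then $E_0=0$. Otherwise increase $X$ and $y$ so that $X^2/s$ and $y^2/\Delta$ are both multiplied by a growing factor $\tau\ge1$, until $r=c_0$. Along this path,
$$\frac{dX}{d\ln\tau}=\frac X{2-X/s},\qquad\frac{dy}{d\ln\tau}=\frac y{2-y/\Delta}.$$
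By convexity of $v\mapsto v/(2-v)$, these two speeds sum to at least $(X+y)/(2-(X+y)/s')$. Hence $(X+y)^2/s'$ grows by a factor at least $\tau$.

The bracket in $E_0$ is a power series in $X,y$ with nonnegative coefficients and no terms of degree below two. Each of $X,y$ grows by a factor at least $\sqrt\tau$, so the bracket also grows by at least $\tau$. Thus $E_0(\text{end})\le\tau E_0(\text{start})$. Step 4 now gives $E_0\ge-\sigma$ at the start, and $E_0\ge0$ in Case 6.

*Suppose $\Delta\le\delta$.* We have $s'\ge H+\Delta$. By convexity and (12),
$$R\Big(\frac{H'^2}{s'^2}-1\Big)\le\varrho\Big(\frac{\delta^2}{\Delta^2}-1\Big).$$
So the $\Delta$-derivative of $E_0-\varphi(\delta-r)_+^2/\Delta$ is at most
$$-\Big(\frac\lambda{\delta^2}-\varphi-\varrho\Big)\Big(\frac{\delta^2}{\Delta^2}-1\Big)\le0.$$
We may therefore raise $\Delta$ to $\min(\delta,c_0a)$, which has been treated.

It remains to absorb $\delta^2D_r/a$ in Case 6. If $a\ge0.9q$, this term is at most $0.0026\delta\le\sigma$. If $a\le0.9q$, then $\Delta\le0.9\delta$. Subtracting $0.07\delta^2\zeta_*/a$ keeps the derivative negative, because $(1-0.14-0.406)\cdot0.19>0.07$, and the subtracted term vanishes at $r=c$. This proves (7) for $a\le1$.

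#### Step 6: The region $a\ge1$

In Case 6, $\sigma$ again absorbs $\delta^2D_r/a$.

*Suppose $y\ge x$.* The $\varphi$-term vanishes. With $v=y-x\le b$, superadditivity gives
$$\frac{y^2}\Delta\ge\frac{x^2}a+\frac{v^2}{\delta+v}.$$
The first part pays for the bracket in $E_0$, which is at most $(\gamma_0+3\beta\delta)x^2/a\le x^2/(\delta^2a)$. The second part pays for $Rv^2/s'$, by (12).

*Suppose $y\le x$.* Put $v=(-y)_+$. We claim that
$$E\ge\frac{PH}z\frac{x^2}{H-x}+Q\frac{v^2}{\delta-v}-R\frac{(x+v)^2}{H'-x-v},\tag{14}$$
with the following positive constants.

| Case | $P$ | $Q$ | bound $\bar z$ on $z$ |
|---|---|---|---|
| 1, 2 | $1-1.45\delta q$ | $1+k$ | $2$ |
| 3 | $1-1.75\delta q$ | $1-0.261\delta$ | $0.75$ |
| 4, 5 | $1-1.51\delta q$ | $0.889$ | $0.75$ |
| 6 | $1-1.507\delta q-0.142\delta$ | $0.72$ | $0.507$ |
| 7 | $1-\lambda(1.641+4.372\delta)$ | $\frac{1-\delta^2}{1+\delta^2}$ | $0.593$ |

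Always $(x-y)^2/s'\le(x+v)^2/(H'-x-v)$ and $x^2\le x^2H/s$. The remaining negative terms are bounded as follows.

- In Cases 1–6, $\theta=1-\delta q$ and $\lambda\gamma_0=\delta q$.
- In Cases 3–5, $a\le2$, so the $\varphi$-term is at most $\varphi v^2/(\delta-v)$.
- In Case 6, the $\varphi$-term is at most $0.28\,(v^2/(\delta-v)+\delta x^2)$.
- In Case 7, the bracket is at most $(1.03+3\delta)x^2+2xv\le(1.03+4\delta)x^2+v^2/(\delta-v)$.

This proves (14) in Cases 3, 5, 6 and 7, using $z\le0.507$ in Case 5.

In Cases 1, 2 and 4 we also use the $k$-term. For $\kappa=\sqrt{1+k}-1$,
$$\frac{y^2}\Delta+\frac{k\delta^2\zeta_*}a-\delta q\frac{x^2}a\ge(1+k)\frac{v^2}{\delta-v}-\delta q\frac{(x-\kappa)_+^2}a .$$
For $y\le0$, this follows by expanding $\delta^2/\Delta=\delta+v+v^2/\Delta$. For $y\ge0$, lower $1+k$ to $\min(a^2,1+k)$ and apply AM–GM in $\Delta$. In Case 1, spending $\sigma$ lets us increase $\kappa$ by $\sigma/(2\delta q)$. There we may thus take
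$$\kappa=\sqrt{1+k}-1+\frac14\Big(1-\frac{K(N+1/4)}{2-N}\Big).$$

Since $s/(Ha)\le1/(1+x/h)$,
$$\frac{(x-\kappa)_+^2}a\le\frac1{g(\kappa/h)}\cdot\frac{x^2H}s,\qquad g(w):=\inf_{0<\iota<1}\frac{1+w/\iota}{(1-\iota)^2}.$$
The function $g$ is increasing and concave, with $g(0)=1$, $g(0.04)>1.7$ and $g(0.4)>4.6$. So $g(w)\ge1+8w$ on $[0,0.4]$, and $g(w)\ge\min(1.37+8w,4.5)$ for $w\ge0.04$. By (I6), $z/g(\kappa/h)$ is at most $0.45$ in Cases 1–2 and at most $0.51$ in Case 4. This completes (14).

The right side of (14) is nonnegative if $t=0$. For $t>0$, it is nonnegative provided
$$z/P+\delta/Q\le bz'/t.\tag{15}$$
To see this, put $P_1=PH/z$, so that (15) reads $H/P_1+\delta/Q\le H'/R$. For each $l\ge2$, Hölder's inequality and the power mean inequality give
$$(x+v)^l\le\Big(\frac{P_1x^l}{H^{l-1}}+\frac{Qv^l}{\delta^{l-1}}\Big)H'^{\,l-2}\Big(\frac H{P_1}+\frac\delta Q\Big).$$
Multiply by $R/H'^{\,l-1}$ and sum over $l$.

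To verify (15), note that $z'=z+\delta N(3-2N+\delta N)$.

In Cases 3–6 this is at least $z+\delta$, and in Case 7 it is at least $z+\delta+\delta^2/2$. With these substitutions, (15) is affine in $z$. It holds at $z=0$, because $t/b\le Q$. It holds at $z=\bar z$ by (I7).

In Cases 1–2, $1+k\ge(N+1/4)/(N(2-N))$. Dividing (15) by $\delta$, it suffices that
$$z\Big(\frac{a^*}t-\frac{1.45q}{1-1.45\delta q}\Big)+N(3-2N)\frac bt\ge\frac{N(2-N)}{N+1/4}.$$
By (I8), the left side is bounded below by a piecewise linear function of $b/t\ge1$ that increases beyond $1.74$. Its values at $b/t=1$ and $b/t=1.74$ are covered by (I9). This proves (7), and with it the lemma. $\square$

#### The one-variable inequalities

Each entry below involves a single real variable, since $\delta=cq$, $t=1-q$ and $b=1-\delta$. The stated bounds come from direct numerical evaluation and are rounded in the safe direction. Where an inequality is tight at an endpoint, the vanishing factor is divided out or displayed.

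*Table 3. One-variable inequalities used in Appendix A.2.*

| | Range | Inequality |
|---|---|---|
| I1 | $\xi\in(0,1)$ | $(1.03+r-\gamma(r))/\xi>0.013$. For $r\ge0.42$: $\zeta_*/\zeta<0.921$ and $\zeta_*-0.86\zeta<0.0037$. |
| I2 | $0<\delta\le2c/3$ | $0.1039-0.97\delta+\delta^2+\big(\frac1{1-1.03\delta-\delta^2}+\frac1{0.387\delta(1+\delta)}\big)^{-1}>0.017$. |
| I3 | $N\in[0.63,1]$ | The exact expression for $\nu$ in (8) is below $1.082$ at $t=\frac18$ and below $1.138$ at $t=\frac13$. |
| I4 | $N\in[a^*,1]$ | In Case 7, $L(N)-(2-N)KN/(1+11.09\varepsilon)>0.001$. |
| I5 | $q$ as in Table 2 | Case 1: $C(0)<0.77$, $C(\frac12)<0.9$. Case 2: $C(0)<0.86$, $C(\frac12)<0.98$. Case 3: $C(\frac12)<0.9$, $C(a^*)<0.88$. Case 4: $C(\frac12)<0.98$. Cases 4–6: $C(0.63)\le1-0.17t$. Case 7: $C(a^*)<0.99$, $C(0.695)<0.98$. At $N=1$: $Y=-ct^2P_0$ in Cases 5–6, and $Y/\delta<-0.06$ in Case 7. At $q=1$, $Y=0$. |
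| I6 | $N$ as in Table 2 | Cases 1–2: $\kappa/h>0.04$ and $z<0.45(1.37+8\kappa/h)$. Case 4: $\kappa/h<0.4$ and $z<0.51(1+8\kappa/h)$. |
| I7 | $q$ as in Table 2 | Cases 3–7: with $z=\bar z$ and $z'$ replaced by its lower bound, $(bz'/t-z/P-\delta/Q)/\delta>0.1$. |
| I8 | $q\in[0,1)$ | $\frac{a^*}t-\frac{1.45q}{1-1.45cq^2}-\max(0.05,\,0.572-0.3b/t)>0.03$. |
| I9 | $N\in[0,\frac12]$ | $\min\{0.272z+N(3-2N),\ 0.05z+1.74N(3-2N)\}-\frac{N(2-N)}{N+1/4}>0.01$. |
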